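# Sequential Group Testing with Directed Walks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Group testing identifies at most $d$ defective items among $n$ by testing pools. Suppose the items are the vertices of an undirected graph and every pool must be connected. Karbasi and Zadimoghaddam showed that, for small $d$, the optimal number of adaptive tests is governed by $d\log n$ and by the largest number of components left after deleting $d-1$ vertices.**

**We consider networks with one-way links, where a test is a directed walk. Let $W$ be the largest number of mutually unreachable vertices left after deleting at most $d-1$ vertices. On *every* digraph, the worst-case optimum lies between $\max\{W,d\log(n/d)\}$ and $d\log n+O(W+d\log 2d)$. It is therefore $\Theta(W+d\log n)$ when $d\le n^{1-\delta}$ for a fixed $\delta>0$. This strategy uses $n^{O(d)}$ computation time. On acyclic digraphs with $\log d=o(\log n)$, we give a polynomial-time $(2+o(1))$-approximation. Unlike in undirected and acyclic graphs, the general bound does not hold for each defective set separately. If $W$ is replaced by the number of mutually unreachable vertices left by the actual defective set, the best deterministic guarantee on general digraphs loses a factor of exactly $\Theta(\log n/\log\log n)$.**

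## I. Introduction

In group testing, an unknown set $D$ of at most $d$ defective items must be found in a population of size $n$. A test on a pool reports whether the pool meets $D$ [1]. If any pool may be tested, and tests may depend on earlier outcomes, then $d\log(n/d)+O(d)$ tests suffice [2].

In network monitoring the items are routers, and a pool is the set of routers visited by a probe packet. This leads to group testing with graph constraints [3], [4]. Karbasi and Zadimoghaddam [5] treated the adaptive problem on an arbitrary connected undirected graph $G$. Let $CC(G,l)$ be the largest number of components left after deleting at most $l$ vertices. They proved that $\max\{CC(G,d-1)-1,\ d\log(n/d)\}$ tests are necessary, and that roughly the sum of these two terms suffices.

Their algorithm finds a defective, deletes it, and treats the resulting components independently. This relies on every link being usable in both directions. We ask:

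"Does the optimal number of tests still have such a description when probes must follow one-way links?"

There is a natural candidate for the role of $CC$. The non-defective vertices must be covered by walks that avoid $D$. By Dilworth's theorem, the number of walks needed is the *width* $w(G-D)$, the largest number of mutually unreachable vertices of $G-D$. Let $W$ be its maximum over $|D|\le d-1$.

The difficulty is that the right cover depends on $D$. One new defective can invalidate most of a planned cover, and the tests already made may be useless for the next one. A defective can also break a strongly connected component into a digraph of large width. Greedy covering gives $O((W+d)\log n)$ tests. Our contributions are the following.

- For every digraph, $d\log n+O(W+d\log 2d)$ tests suffice. This is order optimal for $d\le n^{1-\delta}$ with $\delta>0$ fixed. The running time is $n^{O(d)}$ (Theorem IV.12).
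- For acyclic digraphs, a polynomial-time algorithm is within a factor $2+o(1)$ of the optimum when $\log d=o(\log n)$. It uses $O(w(G-D)+d\log n)$ tests on each $D$ (Theorem IV.4).
- For general digraphs, a polynomial-time algorithm uses $O(\log n/\log\log n)$ times $w(G-D)+d\log n$ tests on each $D$. No deterministic algorithm improves the order of this factor, whatever its running time (Theorems IV.5 and IV.15).

The analysis in [5] gives $w(G-D)+O(d\log n)$ tests on each $D$ in an undirected graph. By the third result, no argument of that kind can prove the first. Our proof instead charges tests to the widths created by *other* possible defective sets.

Section II reviews earlier work, Section III fixes the model, and Section IV contains the results and their proofs.

## II. Related Work

Non-adaptive testing on undirected graphs was studied by Harvey et al. [3], Cheraghchi et al. [4], and Spang and Wootters [6]. Sihag, Tajer and Mitra [7] gave a two-stage scheme whose cost depends on the mixing time. Adaptive selection from a given set of probes was studied in [8]. The closest work is [5]. Our lower bound in Lemma IV.2 and our use of binary search are direct adaptations of it. We are not aware of an earlier order-optimal adaptive strategy for directed walks. General bounds from exact learning [9] essentially multiply a certificate size by the logarithm of the number of hypotheses, whereas ours add the two.

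Covering a known digraph by walks is classical [10], [11], [12]. Keeping a flow until deletions have damaged it enough, and then recomputing it, is an idea from decremental graph algorithms such as [13]. The function in Definition IV.6 is a budgeted, directed relative of toughness [14]. Our division into heavy and light calls follows [15]. An adversary that prolongs whichever jobs were served least is familiar from nonclairvoyant scheduling [16].

## III. Setting and Notation

Let $G=(V,E)$ be a known digraph with $n\ge4$ vertices, and let $1\le d\le n$. The defective set $D\subseteq V$ has size at most $d$. An admissible test is the vertex set of a directed walk. The walk may start and end anywhere, repeat vertices, or consist of one vertex. The test is *positive* if it meets $D$. All strategies are deterministic and adaptive, and $\mathrm{OPT}(G,d)$ is the least worst-case number of tests that identifies $D$. Logarithms are to base 2.

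A *component* always means a strongly connected component. A walk between two vertices of a component stays inside it. Two vertices, or two components, are *incomparable* if neither reaches the other. An *antichain* is a set of pairwise incomparable vertices, and $w(H)$ is the largest size of an antichain of $H$. Deleting vertices preserves incomparability, so

$$w(G-S)\le w(G-S')+|S'\setminus S|\qquad(S\subseteq S').\tag{1}$$

A *route* of $H$ is a directed path in the acyclic digraph of its components. Some walk visits exactly the vertices of these components. A *flow* on $H$ is a flow in this acyclic digraph, with a source and a sink joined to every component. We write $|f|$ for its value and $f(Y)$ for its *load* on a component $Y$. A flow is a nonnegative combination of routes, and an integral flow is a sum of $|f|$ routes. We use two standard facts, both algorithmic in polynomial time [12].

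- **Weighted Dilworth theorem.** Give the components nonnegative demands. The least value of a flow whose loads meet the demands equals the largest total demand of pairwise incomparable components. For integral demands, an optimal flow can be chosen integral.
- **Flow rounding.** Every flow has a *rounding*: an integral flow whose value, loads and arc values are each the floor or the ceiling of the original ones.

## IV. Main Results

We begin with the lower bound.

**Definition IV.1.** *Let $W(G,l)=\max_{|S|\le l}w(G-S)$, and write $W=W(G,d-1)$.*

If every edge is present in both directions, then $W(G,l)=CC(G,l)$.

**Lemma IV.2.** *$\mathrm{OPT}(G,d)\ge\max\{W,\ d\log(n/d)\}$.*

*Proof:* Let $|D|\le d-1$. Every vertex $v\notin D$ must occur in a negative test, since otherwise $D\cup\{v\}$ gives the same outcomes. A negative test is a walk in $G-D$, so it contains at most one vertex of any antichain of $G-D$. This gives the first term. The second follows from $\binom nd\ge(n/d)^d$. ∎

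### A. Sweeping a Flow

Our algorithms maintain the set $S$ of defectives found so far. They make tests only through the following operation. To *probe* a route of $G-S$, test a walk through all its vertices.

- If the test is negative, mark the components of the route *clean*.
- If it is positive, find the first defective on the walk by binary search over prefixes, and add it to $S$.

A vertex that is neither clean nor in $S$ is *open*. Each component of $G-S$ is entirely clean or entirely open. The *cost* of a run is its number of negative probes. A positive probe uses at most $1+\lceil\log n\rceil$ tests, so

$$\text{number of tests}\le\text{cost}+d(\log n+2).\tag{2}$$

Every algorithm halts as soon as $|S|=d$. For an arbitrary $D$, let $D'$ consist of the first $d-1$ defectives found, or all those found if there are fewer. The runs on $D$ and $D'$ agree until a probe locates a $d$-th defective. Hence **it suffices to prove correctness and bound the cost when $|D|\le d-1$**, and we assume this in Subsections A–C. By (1), passing to $D'$ increases $w(G-D)$ by at most $d$.

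Fix $0<\epsilon\le1$ and put $L=(1+\ln d)/\epsilon$. Algorithm 1 probes the routes of a flow, in an order that reaches heavily loaded components early. The components of $H$ are fixed when the sweep starts, and "hit" refers to the current sweep only. A *segment* of a route is a maximal subpath with no hit component.

> **Algorithm 1** Sweep$(H,f)$
>
> **Input:** a subgraph $H$ of $G-S$ whose components are components of $G-S$, and an integral flow $f$ on $H$ of value $F$. If $F=0$, the sweep completes at once.
>
> 1. Put $k=\lceil\log F\rceil$, $f_0=f$ and $f_{k+1}=0$. For $0\le i<k$, let $f_{i+1}$ be a rounding of $f_i/2$.
> 2. For $i=k,k-1,\dots,0$, decompose $f_i-f_{i+1}$ into routes. For each route in turn, probe its unprobed segments until none remains. When a probe finds a defective, call its component *hit*.
> 3. If at any point the $j$-th hit component $Y$ has $f(Y)>F/(jL)$, *abort*. Otherwise the sweep *completes*.

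The differences in step 2 are flows, because $\lceil x/2\rceil\le x$ for every integer $x\ge0$.

**Lemma IV.3.** *A completed sweep costs at most $(1+\epsilon)F$. It leaves every component of positive load clean or hit, and the hit components have total load at most $\epsilon F$. All aborted sweeps of a run together cost at most $(4L+1)d$.*

*Proof:* The hit components that do not cause an abort have total load at most $\sum_{j\le d}F/(jL)\le\epsilon F$. The number of negative probes on a route is at most one more than the number of these components on it. Summing over routes proves the claims about completed sweeps.

Suppose the $j$-th hit component $Y$ causes an abort at level $i$. The value and loads of $f_i$ lie between the floors and ceilings of those of $f/2^i$. Thus a component of load at least $2^{i+1}$ lies on a route of an earlier level, and is already clean or hit. Hence $f(Y)<2^{i+1}$, which gives $F/2^i<2jL$. All routes processed so far belong to $f_i$. The cost is therefore at most

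$$\lceil F/2^i\rceil+\sum_{Y'\text{ hit before }Y}\lceil f(Y')/2^i\rceil\le(1+\epsilon)F/2^i+j\le(4L+1)j.$$

This sweep found $j$ new defectives, which proves the last claim. ∎

We use Algorithm 2 when $X$ is $V$ or a component of $G-P$ for some $P\subseteq S$.

> **Algorithm 2** Cover$(X,\text{targets})$
>
> Repeat until a sweep completes:
> 1. Determine the current targets, which are open components of $G[X]-S$.
> 2. Find a minimum integral flow $f$ on $G[X]-S$ with load at least 1 on every target.
> 3. Run Sweep$(G[X]-S,f)$.

Cover terminates because each aborted sweep finds a defective. Its completed sweep costs at most $1+\epsilon$ times the largest number of pairwise incomparable targets at the start of that sweep.

### B. Polynomial-Time Algorithms

**Theorem IV.4.** *Let $G$ be acyclic and $0<\epsilon\le1$. A polynomial-time algorithm identifies $D$ with at most*

$$(1+\epsilon)W+d\big(\log n+4(1+\ln d)/\epsilon+3\big)$$

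*tests. For $\epsilon=1$ it uses $O(w(G-D)+d\log n)$ tests on each $D$. If $\log d=o(\log n)$, a suitable $\epsilon$ gives $(2+o(1))\,\mathrm{OPT}(G,d)$ tests.*

*Proof:* Run Cover on $V$ with all open components as targets. Components are single vertices, so the completed sweep leaves no open vertex. Its flow has value at most $w(G-S)\le\min\{W,\ w(G-D)+d\}$. Lemma IV.3 and (2) give the first two claims. For the last, take $\epsilon=\sqrt{(1+\ln d)/\log n}$ and use Lemma IV.2. ∎

**Theorem IV.5.** *On every digraph, a polynomial-time algorithm identifies each $D$ with*

$$O\!\left(\frac{\log n}{\log\log n}\right)\cdot\big(\min\{W,w(G-D)\}+d\log n\big)$$

*tests.*

*Proof:* Take $\epsilon=1$ and work in rounds. Let $u>0$ be the number of open vertices at the start of a round. While some open component has at least $u/(d\log n)$ vertices, probe it. This costs at most $d\log n$. Then run Cover on $V$ with all open components as targets. Its completed sweep costs at most $2\min\{W,w(G-D)+d\}$.

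The remaining open vertices lie in the components hit by that sweep. There are at most $d$ of these, each with fewer than $u/(d\log n)$ vertices. So $u$ falls by a factor of $\log n$ in each round, and there are $O(\log n/\log\log n)$ rounds. Aborted sweeps and positive probes add $O(d\log n)$ tests in total. ∎

### C. An Order-Optimal Adaptive Algorithm

We now remove the factor $\log n/\log\log n$ from the worst-case bound. Throughout this subsection, $\epsilon=1/4$. The algorithm first deals with components that a few deletions could break into many incomparable pieces. The following definition measures this.

**Definition IV.6.** *For $|P|\le d-1$, the budget of $P$ is $b(P)=d-1-|P|$. The pair $(X,P)$ is a cell if $X$ is a component of $G-P$, or if $(X,P)=(V,\emptyset)$. For nonempty $Y\subseteq V$ and an integer $b\ge0$, the fragility of $Y$ is*

$$g_b(Y)=\max_{R\subseteq Y,\ |R|\le b}\left(\frac{b}{2W}\,w(G[Y]-R)-|R|\right).$$

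Fragility is nondecreasing in $b$. Also $g_b(Y)\ge b/(2W)$ and $g_{d-1}(V)\le d/2$.

**Lemma IV.7.** *Let $(X,P)$ be a cell, and let $P\subseteq P'$ with $|P'|\le d-1$. If $Y_1,\dots,Y_m$ are pairwise incomparable components of $G[X]-P'$, then*

$$\sum_i g_{b(P')}(Y_i)\le g_{b(P)}(X)+|P'\cap X|.$$

*Proof:* Put $b'=b(P')$. Let $R_i$ attain $g_{b'}(Y_i)$, and put $w_i=w(G[Y_i]-R_i)$. Fragility is nonnegative, so $|R_i|\le b'w_i/(2W)$.

For any index set $I$, maximum antichains of the graphs $G[Y_i]-R_i$, $i\in I$, combine into an antichain of $G-P'-\bigcup_I R_i$. If $\sum_I|R_i|\le b'$, at most $d-1$ vertices have been deleted. Then $\sum_I w_i\le W$, and so $\sum_I|R_i|\le b'/2$. This applies to each single index. Adding indices one at a time shows that $\sum_{i\le m}|R_i|\le b'/2$.

Consequently $R=(P'\cap X)\cup\bigcup_iR_i$ has size at most $b(P)$. Therefore $g_{b(P)}(X)\ge\frac{b'}{2W}\sum_iw_i-|R|$, which is the claim. ∎

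> **Algorithm 3** Secure$(X,P)$
>
> **Input:** a cell with $P\subseteq S$.
>
> Start with $\mathcal B=\{X\}$. While $\mathcal B\ne\emptyset$, perform the following *round*.
> 1. Let $H$ be the disjoint union of the graphs $G[Z]-S$, $Z\in\mathcal B$. Put $b=b(P\cup(S\cap X))$.
> 2. Find a minimum real flow $\phi$ on $H$ with $\phi(Y)\ge g_b(Y)$ for every component $Y$. Let $f$ be a rounding of $\phi$.
> 3. Run Sweep$(H,f)$. If it aborts, go back to step 1. Otherwise replace $\mathcal B$ by the family of components it hit.

When Secure returns, put

$$Q=P\cup(S\cap X),\qquad s=|Q\setminus P|,\qquad \sigma=g_{b(P)}(X)+s+1.$$

The open components of $G[X]-Q$ at that moment are called the *members*. Later, a member is *intact* as long as it is open and disjoint from $S$.

**Lemma IV.8.** *The following hold.*

1. *The completed sweeps of Secure cost at most $5\sigma$.*
2. *Every member $Y$ has $g_{b(Q)}(Y)<1$.*
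3. *Suppose that at some later time $m$ members meet $S$, and $\mathcal A$ is a family of intact members that are pairwise incomparable in $G[X]-S$. Then $b(Q)|\mathcal A|\le2W(6\sigma+m)$.*

*Proof:* Let $\mathcal B_k$ be the family with which round $k$ starts. Let $H_k,\phi_k,f_k$ and $P_k=P\cup(S\cap X)$ be the values at the start of its completed sweep. Put $P_0=P$ and $\Phi_k=|\phi_k|$.

A hit component $Z$ has $f_k(Z)\ge1$, so $\phi_k(Z)\le2f_k(Z)$. Lemma IV.3 gives

$$\sum_{Z\in\mathcal B_{k+1}}g_{b(P_k)}(Z)\le\sum_{Z\in\mathcal B_{k+1}}\phi_k(Z)\le\frac{\Phi_k+1}{2}.\tag{3}$$

Each $(Z,P_{k-1})$ with $Z\in\mathcal B_k$ is a cell. By the weighted Dilworth theorem and Lemma IV.7,

$$\Phi_k\le\sum_{Z\in\mathcal B_k}g_{b(P_{k-1})}(Z)+|P_k\setminus P_{k-1}|.$$

Every round but the last finds a defective, so there are at most $s+1$ rounds. Summing over $k$ and using (3) gives $\sum_k\Phi_k\le2g_{b(P)}(X)+3s$. Hence $\sum_k(\Phi_k+1)\le4\sigma$, and the first claim follows from Lemma IV.3.

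Every member $Y$ is a component of some $H_k$ that the completed sweep of round $k$ left neither clean nor hit. Assign $Y$ to that round. Then $f_k(Y)=0$, so

$$\frac{b(Q)}{2W}\le g_{b(Q)}(Y)\le\phi_k(Y)<1.\tag{4}$$

This proves the second claim.

For the third, cut the routes of $\phi_k$ at the components that now meet $S$. These are the components in $\mathcal B_{k+1}$ and some $m_k$ members assigned to round $k$. By (3) and (4), the pieces have total weight at most $\Phi_k+(\Phi_k+1)/2+m_k$. Each piece is a route of $G[X]-S$, so it contains at most one element of $\mathcal A$. Each element of $\mathcal A$ has load at least $b(Q)/(2W)$ in its own round. Summing over $k$ gives $\frac{b(Q)}{2W}|\mathcal A|\le6\sigma+m$. ∎

The main algorithm examines first those members that lie only in small incomparable families. It interrupts this work if one member turns out to contain more than half of the budget.

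> **Algorithm 4** WalkFinder
>
> **Procedure** Search$(X,P)$:
> 1. Run Secure$(X,P)$, obtaining $Q$ and the members.
> 2. For $t=1,2,4,\dots$, as long as some member is intact:
>    - (a) Run Cover on $X$. The targets are the intact members that belong to no family of more than $t$ intact members pairwise incomparable in $G[X]-S$.
>    - (b) Call Search$(Y,Q)$ for every member $Y$ that first met $S$ during (a).
>    - (c) If some member $Y$ has $|S\cap Y|>b(Q)/2$, *defer* every intact member, together with $Q$, and return.
>
> **Main program:**
> 1. Call Search$(V,\emptyset)$.
> 2. Run Cover on $V$, with the intact deferred members as targets.
> 3. Call Search$(Y,Q)$ for every deferred pair $(Y,Q)$ such that $Y$ meets $S$.

The calls to Search form a tree, in which a call on a deferred member is a child of the call that deferred it. For a call $X$, write $P_X,Q_X,s_X,\sigma_X$ for its parameters and put $b_X=b(Q_X)$. Let $m_X$ be its number of children. Let $t_X$ be its last value of $t$, or 0 if the loop is not entered. The loop terminates, since every intact member is a target once $t\ge n$.

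The sets $Q_X\setminus P_X$ are pairwise disjoint subsets of $D$, and $Q_X$ is the union of these sets over $X$ and its ancestors. Every call other than the root has $s_X\ge1$. By Lemma IV.8 it also has $\sigma_X\le3s_X$. Thus there are at most $d$ calls, and

$$\sum_X\sigma_X=O(d).\tag{5}$$

A member $Y$ of $X$, and the call on it, are *heavy* if $|D\cap Y|>b_X/2$. The root is also heavy. All other members and calls are *light*.

**Lemma IV.9.** *WalkFinder identifies $D$. The heavy calls form a path $X_0=V,X_1,\dots,X_r$, and $X_{i+1}$ is called in the last iteration of $X_i$. Light calls defer nothing.*

*Proof:* Since $|D\setminus Q_X|\le b_X$, a call has at most one heavy member. Let $Y$ be a child of $X$, and let $Y'$ be a member of $Y$. We have $b_Y=b_X-s_Y$, and $s_Y$ found defectives lie in $Y\setminus Y'$. Thus, for $T=D$ and for $T=S$,

$$|T\cap Y'|>b_Y/2\quad\Longrightarrow\quad|T\cap Y|>b_X/2.\tag{6}$$

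So only heavy calls have heavy members. A call with no heavy member never satisfies the condition in step 2(c), and neither do its descendants. By induction from the leaves, it leaves no open vertex in its set.

A heavy member cannot become clean, and nothing is deferred by its parent before it meets $S$. It is therefore called in step 2(b). When the call $X_r$ returns, $S\cap X_r=D\cap X_r$. Applying (6) upwards with $T=S$ shows that each $X_i$, $i<r$, returns at step 2(c) of the iteration in which it called $X_{i+1}$.

After the root returns, every open vertex lies in a deferred member, and these members are light. The final Cover makes each of them clean or finds a defective in it. The final calls then leave no open vertex. ∎

In iteration $t$, at most $t$ targets are pairwise incomparable. So the completed sweeps in step 2(a) of a call $X$ cost at most $\frac52t_X$. Moreover:

$(*)$ If $t_X\ge2$, every member that is intact at the start of the last iteration belongs to a family of more than $t_X/2$ members that were, at some earlier time, intact and pairwise incomparable in $G[X]-S$.

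Indeed, such a member was not a target of the completed sweep in iteration $t_X/2$. The next two lemmas bound $\sum_Xt_X$.

**Lemma IV.10.** *The sum of $t_X$ over light calls is $O(W+d)$.*

*Proof:* Assume there is a light call, and let $\beta\ge1$ be the sum of $s_X$ over light calls. For a light call $X$, let $Z$ be its last heavy ancestor, and let $Y$ be the child of $Z$ on the way to $X$. Then $Q_X\setminus Q_Z\subseteq D\cap Y$ and $Y$ is light, so $b_X\ge b_Z/2$.

The set $Q_Z$ is disjoint from the $\beta$ defectives counted by light calls, so $b_Z\ge\beta$. Hence $b_X\ge\beta/2$. By $(*)$ and part 3 of Lemma IV.8,

$$t_X\le1+\frac{4W(6\sigma_X+m_X)}{b_X}\le1+\frac{8W}{\beta}(18s_X+m_X).$$

Children of light calls are light, and there are at most $\beta$ light calls. So the numbers $m_X$ sum to at most $\beta$. The total is at most $d+152W$. ∎

**Lemma IV.11.** *The sum of $t_X$ over heavy calls is $O(W+d)$.*

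*Proof:* If $t_{X_i}\le1$, put $A_i=\emptyset$. Otherwise apply $(*)$ to the member $X_{i+1}$ when $i<r$, as Lemma IV.9 permits. When $i=r$, apply it to any member that is intact at the start of the last iteration. Let $A_i$ contain one vertex from each of the *other* members of the resulting family. In all cases $t_{X_i}\le1+2|A_i|$. The sets $A_i$ are disjoint, because $A_i\subseteq X_i\setminus X_{i+1}$ for $i<r$.

Take distinct non-defective vertices $u\in A_i$ and $v\in A_j$ with $i\le j$. A walk between them in $G-D$ would stay inside $X_i$, since $(X_i,P_{X_i})$ is a cell and $P_{X_i}\subseteq D$. It would also avoid every set $S$ that occurs in the run. But $u$ and $v$ lie in two different members of the family chosen for $X_i$, so no such walk exists.

Thus $\bigcup_iA_i\setminus D$ is an antichain of $G-D$, and $\sum_i|A_i|\le W+d$. ∎

**Theorem IV.12.** *On every digraph, WalkFinder runs in time $n^{O(d)}$ and identifies $D$ with at most*

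$$d\log n+O(W+d\log 2d)$$

*tests. For every fixed $\delta>0$ and all $d\le n^{1-\delta}$,*

$$\mathrm{OPT}(G,d)=\Theta\big(W(G,d-1)+d\log n\big).$$

*Proof:* Aborted sweeps cost $O(d\log2d)$ by Lemma IV.3. Completed sweeps of Secure cost $O(d)$ by Lemma IV.8 and (5). Completed sweeps in step 2(a) cost $O(W+d)$ by Lemmas IV.10 and IV.11. The completed sweep of the final Cover costs at most $\frac54W$. Now apply (2) and Lemma IV.2.

The values $W$ and $g_b$ are computed by enumerating sets of fewer than $d$ vertices. Everything else takes polynomial time. ∎

### D. A Lower Bound for Individual Defective Sets

We show that $W$ cannot be replaced by $w(G-D)$ in Theorem IV.12, and that the factor in Theorem IV.5 is optimal. The construction forces a tester to solve several problems one after another. A tester who knew $D$ could cover them all with the same walks.

**Definition IV.13.** *A gadget is a digraph with two terminals: an entry with no incoming edge and an exit with no outgoing edge. There is an edge from the entry to the exit. All other vertices are inner.*

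*In the game on a gadget $H$, a tester chooses walks on undeleted inner vertices, one at a time. Before the first walk and after each walk, an adversary may delete unvisited inner vertices. The gadget has type $(N,p,c,q)$ if it has at most $N$ inner vertices and the adversary has a strategy with the following property. After each of its moves, up to the one following the $c$-th walk, the deleted set $S$ satisfies:*

- *(a) $|S|\le q$;*
- *(b) some inner vertex outside $S$ is unvisited;*
- *(c) $H-S$ can be covered by $p$ entry-to-exit walks and at most $q$ further walks.*

**Lemma IV.14.** *Let $h\ge2$. Let $H_0$ and $H_1$ have types $(N_0,p_0,c_0,q_0)$ and $(N_1,p_1,c_1,q_1)$, where $p_1=mp_0$ for a positive integer $m$. There is a gadget $H_0*H_1$ of type $(N,p,c,q)$ with $N=5h^2mN_0N_1$, $p=hp_1$, and*

$$\frac cp=\Big(1-\frac1h\Big)\frac{c_0}{p_0}+\frac{c_1}{p_1},\qquad\frac qp=2h\frac{q_0}{p_0}+\frac{q_1+1}{p_1}.$$

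*Proof:* **Construction.** Create *junctions* $J_{i,j}$ for $0\le i\le h$ and $1\le j\le h$. We call $j$ the *lane*. Add edges from the entry to every $J_{0,j}$, from every $J_{h,j}$ to the exit, and from the entry to the exit.

For each *layer* $i\in\{1,\dots,h\}$ and each lane $j\ne i$, insert $m$ copies of $H_0$ with entry $J_{i-1,j}$ and exit $J_{i,j}$. For every inner vertex $x$ of such a copy, add:

- a copy $H_1^x$ of $H_1$ with entry $J_{i-1,i}$ and exit $J_{i,i}$;
- a *gate* $x'$, joined in both directions to $x$ and to every inner vertex of $H_1^x$.

The number of inner vertices is at most $h(h-1)mN_0(N_1+2)+h(h+1)\le N$.

The inner vertices of a copy of $H_0$, together with their gates and the inner vertices of the attached copies of $H_1$, form a *block*. A block of layer $i$ is entered only from junctions $J_{i-1,\cdot}$ and left only to junctions $J_{i,\cdot}$. So a walk meets at most one block in each layer, and does so in one contiguous stretch.

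**First phase.** This phase lasts $(h-1)mc_0$ walks. Project a stretch inside a block by contracting each $x'$ and the inner part of $H_1^x$ into $x$. The result is either a single deleted vertex, which we ignore, or a legal walk in that copy of $H_0$. In each block the adversary plays its $H_0$-strategy for the first $c_0$ projected walks, and then stops deleting there.

Each layer has $(h-1)m$ blocks. Throughout the phase, one of them has therefore received at most $c_0$ projected walks, and (b) holds. At the end of the phase, each layer $i$ contains an undeleted vertex $x_i$ such that $x_i$, its gate, and the inner part of $H_1^{x_i}$ are all unvisited. The adversary deletes the $h$ gates $x_i'$.

**Second phase.** No walk now meets the inner parts of two of the copies $H_1^{x_i}$. To see this, note that a walk can leave $H_1^{x_i}$ only through $J_{i,i}$. From a junction $J_{l,j}$ with $j\le l$, the next junction is $J_{l+1,j}$ or $J_{l+1,l+1}$. So every later junction $J_{l,j}$ on the walk satisfies $j\le l$. However, $H_1^{x_k}$ can be entered only from $J_{k-1,k}$.

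The adversary plays its $H_1$-strategy in each $H_1^{x_i}$ for the first $c_1$ walks that this copy receives. During $hc_1$ further walks, some copy receives at most $c_1$, so (b) continues to hold. Thus $c=(h-1)mc_0+hc_1$. The number of deletions is at most $h^2mq_0+h(q_1+1)\le q$.

**The cover.** Send $p_1=mp_0$ walks from the entry to the exit along each lane $j$.

- In a layer $i\ne j$, they follow the $p_0$ entry-to-exit walks of each of the $m$ copies of $H_0$.
- In layer $j$, they use the edge $J_{j-1,j}\to J_{j,j}$ during the first phase. During the second phase they follow the entry-to-exit walks of $H_1^{x_j}$.

Include also the further walks of all copies of $H_0$ and, in the second phase, of the $h$ copies $H_1^{x_i}$. When a walk visits a vertex $x$ whose gate is undeleted, let it make a closed detour through $x'$ and all inner vertices of $H_1^x$. For each deleted $x$ in a copy of $H_0$, one more walk covers $x'$ and the inner part of $H_1^x$. The number of further walks is at most $2h^2mq_0+hq_1\le q$. This proves (c). ∎

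**Theorem IV.15.** *There is a constant $\gamma>0$ such that, for infinitely many $n$, there are an $n$-vertex digraph $G$ and an integer $d$ with the following property. Every deterministic strategy for at most $d$ defectives makes, on some $D$ with $|D|<d$, at least*

$$\gamma\,\frac{\log n}{\log\log n}\,\big(w(G-D)+d\log n\big)$$

*tests.*

*Proof:* Let $h$ be large and put $k=h^{6h}$. Let $A_0$ have $k$ inner vertices, each with just an edge from the entry and an edge to the exit. It has type $(k,k,k-1,0)$.

To obtain $A_{i+1}$, start with $B=A_i$ and replace $B$ by $A_i*B$ a total of $h-1$ times. The successive values of $m$ are $1,h,\dots,h^{h-2}$. By Lemma IV.14, the types $(N_i,p_i,c_i,q_i)$ satisfy $p_i\ge k$ and

$$\frac{c_{i+1}}{p_{i+1}}\ge(h-1)\frac{c_i}{p_i},\qquad\frac{q_{i+1}}{p_{i+1}}\le2h^2\frac{q_i}{p_i}+\frac hk,$$

$$\log N_{i+1}\le h\big(\log N_i+\log(5h^h)\big).$$

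The type $(N,p,c,q)$ of $A_h$ therefore satisfies

$$\frac cp\ge\frac{(h-1)^h}{2}\ge\frac{h^h}{8},\qquad\frac qp\le\frac{(3h^2)^h}{k}\le h^{-3h},\qquad\log N=O(h^{h+1}\log h).$$

Let $G$ be the inner part of $A_h$, and let $d=q+1$. Then $k\le n\le N$. Hence $d\log n=o(p)$ and $\log n/\log\log n=O(h^h)$.

Run any strategy against the adversary. Answer a test positively if it meets the current deleted set $S$. Otherwise answer negatively, and treat the test as the next walk of the game. Only unvisited vertices are deleted, so all answers remain consistent with $S$.

As long as at most $c$ answers have been negative, (b) provides a vertex $x$ such that $S\cup\{x\}$ is also consistent. By (a), this set has size at most $d$. So the strategy cannot stop.

Let $D$ be the deleted set after the move following the $c$-th negative answer. The strategy makes more than $c$ tests on $D$. By (c), $w(G-D)\le p+q$, so $w(G-D)+d\log n\le2p$ for large $h$. The ratio is at least $h^h/16=\Omega(\log n/\log\log n)$. ∎

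## V. Conclusion

For $d\le n^{1-\delta}$, the worst-case number of adaptive tests on every digraph is determined, up to a constant factor, by $d\log n$ and the largest width left by $d-1$ deletions. On undirected and acyclic graphs, the corresponding upper bound holds for each defective set separately. On general digraphs, deterministic strategies lose a factor of $\Theta(\log n/\log\log n)$ against that finer benchmark.

Our order-optimal algorithm for general digraphs runs in polynomial time only for fixed $d$. It remains open whether a polynomial-time algorithm achieves a constant factor when $d$ grows, and whether the characterization extends to $d=n^{1-o(1)}$ with $d\log(2n/d)$ in place of $d\log n$.
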